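# Approximate Equivalence of Lipschitz Responses and Categorical Background Variables for Counterfactuals of Noisy Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual prediction requires an assumption that links one individual's outcomes across treatments. De Brouwer (2022) proposed such an assumption: a hidden categorical variable whose classes can be followed as the treatment varies. We prove a converse. Assume that each individual's response is $L$-Lipschitz in a scalar, unconfounded treatment, and leave the hidden variables and the mechanism otherwise arbitrary. Suppose the observed laws are those of a bounded Lipschitz signal plus Gaussian noise. From these laws we construct one categorical variable for each of finitely many dose windows. Every $L$-Lipschitz model preserves these variables up to probability $\varepsilon$. Conversely, every counterfactual law that preserves them is within total variation $\varepsilon$ of one generated by an $L'$-Lipschitz model that fits the data exactly. The constant $L'$ is affine in $L$, with a slope proportional to an entropy. The theorem holds for a wider class of laws, on which the entropy factor is necessary. Without any noise assumption, and provided some $(L/2)$-Lipschitz model fits the data, we also determine the worst-case absolute error of every real-valued counterfactual predictor within a factor of four.

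## 1 Introduction

A counterfactual query starts from an individual's recorded response to one treatment and asks for the response to another. Unconfounded data give the law of the outcome at each dose. They do not say which outcomes at different doses belong to the same individual.

Most guarantees fill this gap by restricting the mechanism, for example to be additive, monotone or an optimal transport map. De Brouwer (2022) instead assumes finitely many hidden classes that can be told apart at each dose and that vary continuously with it. The class is inferred at the factual dose and reused at the counterfactual one, and the expected error is bounded by the within-class spread $\delta$. That paper leaves open which other assumptions allow approximate recovery.

A natural candidate is that no individual's response changes too quickly with the dose. This assumption mentions no classes and allows background variables of any dimension. We show that, for noisy outcomes, it is nevertheless a categorical assumption. A bound on speed limits how many individuals can cross a bottleneck of the outcome law, so it preserves certain classes. Within these classes, a larger speed suffices to rearrange individuals in essentially any way without changing the data.

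**Contributions.** All results concern population laws, a scalar unconfounded treatment and a fixed covariate value.

- Under two regularity conditions on the observed laws, we place a categorical model between the identified sets for two Lipschitz constants, up to total variation $\varepsilon$ (Result 3.1). The conditions hold for every bounded Lipschitz signal observed in Gaussian noise (Corollary 3.2).
- We show that the entropy factor between the two constants is necessary under these conditions (Result 3.3). For smooth signals in Gaussian noise, a mean-square bound on higher derivatives changes the comparison only polynomially (Result 3.4).
- Assuming only that a model with a smaller Lipschitz constant fits the data, we give matching upper and lower bounds, up to a dimension-free factor, on the worst-case absolute error of any real-valued predictor (Result 3.6).

## 2 Background

### 2.1 Problem Setup

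We observe covariates $X$, a treatment $T\in\mathbb R$ and an outcome $Y\in\mathbb R^d$. We condition on $X=x$ throughout, and rescale so that the factual dose is $0$ and the counterfactual dose is $1$. Under ignorability and overlap on $[0,1]$, the data identify the law $\mu_t$ of the potential outcome $Y_t$.

A *model* is the law of a continuous process $(Y_t)_{t\in[0,1]}$ with $Y_t\sim\mu_t$ for every $t$. Each model is a structural causal model that fits the data exactly: take the whole response curve as the background variable. Let $\mathcal M_L$ be the set of models whose curves are almost surely $L$-Lipschitz in the Euclidean norm $|\cdot|$.

Fix $n\ge1$ and put $t_i=i/n$. We call $[t_{i-1},t_i]$ a *window*. The *identified set* $\mathcal I_L$ consists of the laws of $(Y_{t_0},\dots,Y_{t_n})$ under the models in $\mathcal M_L$.

The total variation distance $\mathrm{TV}$ takes values in $[0,1]$, and "within $\varepsilon$" always refers to it. We write $\mathcal A\subset_\varepsilon\mathcal B$ if every law in $\mathcal A$ is within $\varepsilon$ of a law in $\mathcal B$.

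### 2.2 Categorical Background Variables

A categorical variable is informative once its class-conditional laws are known and matched across doses. Clusterability and continuity serve this purpose in De Brouwer (2022). The next definition isolates that information.

**Definition 1.** A *$K$-class decomposition* $\gamma$ of two laws $\mu,\mu'$ consists of weights $w_a>0$ and laws $\gamma_a,\gamma_a'$ with
$$\mu=\sum_{a=1}^K w_a\gamma_a,\qquad \mu'=\sum_{a=1}^K w_a\gamma'_a .$$
Its posteriors are $\psi_a=w_a\,d\gamma_a/d\mu$ and $\psi'_a=w_a\,d\gamma'_a/d\mu'$. Its *categorical model* is
$$\mathrm{Cat}(\gamma)=\Big\{\sum_a w_a\pi_a:\ \pi_a\text{ is any coupling of }\gamma_a\text{ and }\gamma'_a\Big\}.$$
Given a decomposition $\gamma^i$ of $\mu_{t_{i-1}},\mu_{t_i}$ for each window, $\mathrm{Cat}(\gamma^1,\dots,\gamma^n)$ is the set of joint laws whose $i$-th consecutive pair has its law in $\mathrm{Cat}(\gamma^i)$ for every $i$.

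A categorical model says that individuals keep their class across a window, and says nothing else. The classes may overlap.

### 2.3 Assumptions on the Observed Laws

The following assumptions concern only $(\mu_t)$. They do not restrict the true mechanism.

**Assumption 1 (Reference flow).** On each window there are bijections $\Phi_t$ of $\mathbb R^d$, with $\Phi_{t_{i-1}}=\mathrm{id}$, that push $\mu_{t_{i-1}}$ forward to $\mu_t$. Both $\Phi_t$ and $\Phi_t^{-1}$ are $\kappa$-Lipschitz, and each curve $t\mapsto\Phi_t(y)$ is $L_0$-Lipschitz.

Let $\mathcal C_\Lambda(\nu)$ be the set of laws of $(V_0,V_1)$, where $(V_s)_{s\in[0,1]}$ is a $\Lambda$-Lipschitz process with $V_s\sim\nu$ for all $s$. Call $\nu$ *$(\ell,\eta)$-mixable* if $\nu\otimes\nu$ is within $\eta$ of $\mathcal C_\ell(\nu)$. For example, $N(0,\sigma^2I_d)$ is mixable with $\ell$ of order $\sigma\sqrt d$ for fixed $\eta>0$.

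**Assumption 2 (Finite entropy).** Each $\mu_{t_i}$ is a mixture $\sum_a w_a\nu_a$ of at most $K$ laws that are $(\ell,\eta)$-mixable, with $-\sum_a w_a\log w_a\le H$ for some $H>0$.

The pieces $\nu_a$ need not be separated, identifiable or causally meaningful.

## 3 Methods

All proofs are in Appendix A.

### 3.1 Equivalence of the Two Assumptions

**Result 3.1 (Lipschitz responses and categorical variables).** Let Assumptions 1 and 2 hold. Let $L\ge L_0$ be positive, and let $\varepsilon\in(0,1)$ satisfy $\eta\le\varepsilon/(4n)$. Put
$$L'=L_0+2\kappa n\ell+\frac{32\kappa^2n^2}{\varepsilon^2}\,H L .$$
There are decompositions $\gamma^1,\dots,\gamma^n$, each with at most $K$ classes, such that
$$\boxed{\ \mathcal I_L\ \subset_\varepsilon\ \mathrm{Cat}(\gamma^1,\dots,\gamma^n)\ \subset_\varepsilon\ \mathcal I_{L'}\ }\tag{1}$$
Moreover, in every model of $\mathcal M_L$ their posteriors satisfy
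$$\sum_{i=1}^n\mathbb E\,\tfrac12\big\|\psi^i(Y_{t_{i-1}})-\psi'^{\,i}(Y_{t_i})\big\|_1\le\varepsilon.\tag{2}$$

The first inclusion derives the categorical assumption from smoothness. The second says that any bound on a counterfactual probability over $\mathcal I_{L'}$ already follows from the classes, up to $\varepsilon$. The same decompositions serve all queries at once.

**Corollary 3.2 (Noisy outcomes).** Let $\mu_t$ be the law of $M_t+\sigma\xi$. Here $M$ is any process with $L_0$-Lipschitz paths and $|M_t|\le R$, $\sigma>0$, and $\xi\sim N(0,I_d)$ is independent of $M$. For every $\eta\in(0,1)$, Assumptions 1 and 2 hold with
$$n=\max\{1,\lceil L_0R/\sigma^2\rceil\},\quad \kappa=e,\quad \ell=2\sigma\big(\sqrt{2d}+\sqrt{2\log(2/\eta)}\big),\quad H=1+\log K,$$
where $K$ is the least number of sets of diameter $\eta\sigma$ that suffices to cover the support of each $M_{t_i}$. Hence (1) holds for every $\varepsilon\in(0,1)$.

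We always have $\log K\le d\log(1+4R/(\eta\sigma))$. If the signal has low intrinsic dimension, the ambient dimension enters $L'$ only through the additive noise term $\ell$.

**Result 3.3 (The entropy factor is necessary).** There are constants $c,\varepsilon_0>0$ and observed laws satisfying Assumptions 1 and 2, with $n=\kappa=\ell=1$, $L_0=\eta=0$ and $H$ arbitrarily large, for which the following holds. If any decomposition satisfies $\mathcal I_1\subset_{\varepsilon_0}\mathrm{Cat}(\gamma)\subset_{\varepsilon_0}\mathcal I_{L'}$, then $L'\ge cH$.

The proof also shows that a single class variable cannot serve for all observed laws, because classes can merge and separate as the dose increases. This is why we use windows.

Under Gaussian noise, the models in the second inclusion can also be made smooth.

**Result 3.4 (Higher-order smoothness).** In Corollary 3.2, suppose that $M$ has $C^r$ paths, $r\ge1$, with $|M^{(k)}_t|\le R$ for $0\le k\le r$, and take $L_0=R$. For $L\ge R$ and $\varepsilon\in(0,1)$ there are decompositions such that
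$$\mathcal I_L\subset_\varepsilon\mathrm{Cat}(\gamma^1,\dots,\gamma^n)\subset_\varepsilon\mathcal I^{(r)}_B .$$
Here $\mathcal I^{(r)}_B$ is the identified set of models with $C^r$ curves and $\mathbb E|Y_t^{(k)}|^2\le B$ for all $t$ and all $k\le r$. The bound $B$ is a polynomial, depending only on $r$, in $d,L,R,\sigma,1/\sigma$ and $1/\varepsilon$.

### 3.2 Counterfactual Prediction

The classes in Result 3.1 come from a classification problem. On each window, write the initial law as $\mu=\sum_aw_a\nu_a$, as in Assumption 2, and put $f_a=w_a\,d\nu_a/d\mu$. Predict the index $a$ by minimizing cross-entropy with a gradient penalty:
$$F(u)=\int\Big(\log\sum_ae^{u_a}-\sum_af_au_a\Big)d\mu+\Delta\int\max_a|\nabla u_a|\,d\mu,\tag{3}$$
with $\Delta=2\kappa LH/\varepsilon$. Along any minimizing sequence, $\mathrm{softmax}(u)$ converges to the required posterior $\psi$. The reference flow then carries each class to the end of the window.

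For $n=1$, these classes give a nearly optimal predictor for every bounded loss. For a measurable loss $c(\alpha,y)\in[0,1]$, define the within-class spread
$$\delta(c)=\sum_aw_a\inf_\alpha\int c(\alpha,y)\,d\gamma'_a(y).$$
The *class predictor* draws $Z$ from $\psi(Y_0)$ and returns a minimizer for class $Z$. If no minimizer exists, a near-minimizer adds an arbitrarily small error.

**Corollary 3.5.** Take $n=1$ in Result 3.1. The class predictor has risk at most $\delta(c)+\varepsilon$ in every model of $\mathcal M_L$. There is a single model in $\mathcal M_{L'}$ in which, for every such loss, every predictor based on $Y_0$ has risk at least $\delta(c)-\varepsilon$.

Thus an upper bound of the type given by De Brouwer (2022) has a matching lower bound, up to the change from $L$ to $L'$, even when no classes were assumed.

### 3.3 Counterfactual Error from Factual Data

For a single real-valued query, neither regularity assumption is needed. Let $h\in L^1(\mu_1)$ be a feature of the counterfactual outcome, and let $g\in L^1(\mu_0)$ be a predictor of it. Write $C_b^1$ for bounded functions with bounded continuous first derivatives, and define
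$$J_L(\varphi)=\int_0^1\!\!\int\big(|\partial_t\varphi|+L|\nabla\varphi|\big)\,d\mu_t\,dt,$$
$$C_L(g,h)=\inf_{\varphi\in C^1_b([0,1]\times\mathbb R^d)}\Big\{\|g-\varphi(0,\cdot)\|_{L^1(\mu_0)}+J_L(\varphi)+\|h-\varphi(1,\cdot)\|_{L^1(\mu_1)}\Big\}.$$
Every term is an expectation under factual laws.

**Result 3.6 (Dimension-free error formula).** If $\mathcal M_{L_0}$ is nonempty and $L>L_0$, then
$$\frac{L-L_0}{2L}\,C_L(g,h)\ \le\ \sup_{\mathcal M_L}\mathbb E|h(Y_1)-g(Y_0)|\ \le\ C_L(g,h).$$

For $L\ge2L_0$ the bounds differ by a factor of at most four. Minimizing over $g$ removes the first term of $C_L$ and determines the minimax error within the same factor.

When $h$ is the indicator of an event, smooth clipping lets us take $\varphi\in[0,1]$ in this minimization. Then $\varphi$ is the posterior of a binary class, and $J_L$ measures leakage across its boundary. So a counterfactual event can be predicted with small worst-case error if and only if it nearly agrees with a binary class of small leakage.

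## 4 Related Work

The closest work is De Brouwer (2022), which gives a sufficient condition based on the mixture identifiability of Aragam et al. (2020). Other guarantees use bijective, monotone or optimal transport mechanisms (Nasr-Esfahany et al., 2023; Ribeiro et al., 2025). Bijectivity alone is insufficient (Nasr-Esfahany and Kıcıman, 2023). For finitely many treatments, Braun et al. (2026) describe the remaining ambiguity as a symmetry group. In partial identification, Kim et al. (2018) use smoothness to bound mean outcomes, Melnychuk et al. (2023) constrain curvature for scalar outcomes, and Balakrishnan et al. (2023) find the flattest response curves consistent with the marginals. To our knowledge, no earlier work derives a categorical model from smoothness and proves that it captures the whole identified set.

Several of our tools have precedents. Processes with prescribed time marginals are the generalized flows of Brenier (1989), and our interpolation of densities follows Dacorogna and Moser (1990). Result 3.6 is a space-time relative of continuous max-flow min-cut duality (Strang, 1983), of the test-plan description of total variation (Ambrosio and Di Marino, 2014), and of dynamic isoperimetry (Froyland, 2015). Lemma A.3 is analogous to flow-expander decomposition of graphs (Leighton and Rao, 1999; Bansal et al., 2026; Anand, 2026), which seeks hard partitions. Chen et al. (1999) relate such flows to processes with a fixed stationary law. Routing through a random intermediate point is due to Valiant (1982). Result 3.4 applies an entropy argument in the style of Benjamini et al. (2015) to the Gibbs chain studied by Lee et al. (2021).

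## 5 Example: Separated Gaussian Classes

For well-separated classes, one class variable suffices and there is no gap between $L$ and $L'$.

**Proposition 5.1.** Let $\mu_t=\sum_{a=1}^Kw_aN(m_a(t),\sigma^2I_d)$. Suppose that the means are $C^1$, with $|m_a'|\le L_0$ and pairwise distances at least $D\ge2\sigma$ at every dose. Take $n=1$, let $\gamma$ be the given decomposition at doses $0$ and $1$, and let $\eta,\ell$ be as in Corollary 3.2. For $L\ge L_0+2\ell$,
$$\mathcal I_L\subset_\varepsilon\mathrm{Cat}(\gamma)\subset_\eta\mathcal I_L,\qquad\varepsilon=\frac{KLD}{\sigma^2}\,e^{-D^2/(8\sigma^2)} .$$

The identified set is therefore essentially constant over a range of $L$ that is exponentially wide in the squared separation. Throughout that range, the class is identified and the within-class coupling is essentially arbitrary.

## 6 Conclusion

For outcome laws satisfying Assumptions 1 and 2, a Lipschitz bound on individual responses has the same counterfactual content as a categorical model, up to $\varepsilon$ and a controlled change of constant. In this sense, abduction by clustering uses all the information that smoothness provides.

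The classes may be numerous and need not be clusterable in the sense of Aragam et al. (2020). We prove optimality only for the dependence on $H$, and we give no sample complexity or running time for (3). Multivariate treatments, smoothness in the covariates and invertible mechanisms are not treated.

## Appendix A: Proofs

We first collect tools for building and joining processes. We then treat a law that does not depend on the dose, and transfer the conclusion along the reference flow.

### A.1 Tools

**Superposition principle** (Ambrosio et al., 2008, Lemma 8.1.2 and Theorem 8.2.1). Let $\rho^{\rm in},\rho^{\rm out}$ and a Borel family $(\rho_t)$ be nonnegative measures on $\mathbb R^d$ of uniformly bounded mass. Let $b$ be a Borel field with $|b|\le\Lambda$. Suppose that, for all $\varphi\in C_b^1([0,1]\times\mathbb R^d)$,
$$\int\varphi(1,\cdot)\,d\rho^{\rm out}-\int\varphi(0,\cdot)\,d\rho^{\rm in}=\int_0^1\!\!\int(\partial_t\varphi+b\cdot\nabla\varphi)\,d\rho_t\,dt.\tag{4}$$
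Then there is a finite measure on integral curves of $b$ with marginals $\rho^{\rm in}$ at $0$, $\rho^{\rm out}$ at $1$, and $\rho_t$ at almost every $t$.

These curves are $\Lambda$-Lipschitz, and their marginals are weakly continuous in $t$. If the marginals agree almost everywhere with a weakly continuous family, they therefore agree with it everywhere.

**Lemma A.1 (Repairing pair laws).** Let $Q$ be the law of $(V_0,\dots,V_k)$ on a product of Polish spaces, with consecutive pair laws $q_i$. Let $\pi_1,\dots,\pi_k$ be pair laws such that the second marginal of $\pi_i$ is the first marginal of $\pi_{i+1}$. Then some law within $\sum_i\mathrm{TV}(q_i,\pi_i)$ of $Q$ has consecutive pair laws $\pi_i$.

*Proof.* Put $r_i=d(q_i\wedge\pi_i)/dq_i\in[0,1]$ and $Q'=\prod_ir_i(v_{i-1},v_i)\,Q$. Then $Q'\le Q$, and $Q'$ has mass at least $1-\sum_i\mathrm{TV}(q_i,\pi_i)$. Its pair marginals satisfy $q'_i\le\pi_i$. The nonnegative measures $\pi_i-q_i'$ have matching adjacent marginals, so they can be glued as a Markov chain. Add the glued measure to $Q'$. ∎

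Processes on consecutive intervals can be joined according to any joint law of the junction values that has the correct pair laws: draw each segment conditionally on its endpoints. Giving segment $i$ a duration proportional to $\Lambda_i$, and using Lemma A.1, yields the following rule.

**Concatenation.** If $V_0,\dots,V_k$ all have law $\mu$ and the $i$-th consecutive pair is within $e_i$ of $\mathcal C_{\Lambda_i}(\mu)$, then $(V_0,V_k)$ is within $\sum e_i$ of $\mathcal C_{\sum\Lambda_i}(\mu)$.

Each $\mathcal C_\Lambda(\mu)$ is also closed under exchanging the two coordinates, by time reversal.

**Lemma A.2.** Let $\gamma$ be a decomposition of $\mu,\mu'$. Every coupling $\pi$ of $\mu,\mu'$ is within $e=\int\frac12\|\psi(y)-\psi'(y')\|_1\,d\pi$ of $\mathrm{Cat}(\gamma)$.

*Proof.* Given $(Y,Y')\sim\pi$, draw $(Z,Z')$ from a maximal coupling of $\psi(Y)$ and $\psi'(Y')$. Then $P(Z\ne Z')=e$, and both labels have law $w$. Apply Lemma A.1 to $(Y,Z,Y')$, with the laws of $(Y,Z)$ and $(Z',Y')$ as targets. In the resulting law, the two outcomes given $Z=a$ have laws $\gamma_a$ and $\gamma'_a$. ∎

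### A.2 A Dose-Independent Law

**Lemma A.3.** Let $\mu=\sum_aw_a\nu_a$ be as in Assumption 2, and let $\Delta>0$. There is a decomposition $\gamma$ of $\mu,\mu$, with weights $w_a$ and $\gamma_a'=\gamma_a$, such that:

1. every $\pi\in\mathcal C_\Lambda(\mu)$ satisfies $\int\frac12\|\psi(y)-\psi(y')\|_1\,d\pi\le\Lambda H/\Delta$;
2. for every $\beta\in(0,1)$, $\ \mathrm{Cat}(\gamma)\subset_{4\beta+2\eta}\mathcal C_{2\Delta/\beta+2\ell}(\mu)$.

*Proof.* **Step 1: the posterior.** Discard zero weights, and let $K$ be the number of remaining pieces. Consider (3) on $C_b^1(\mathbb R^d;\mathbb R^K)$, and write $G(u)=\int\max_a|\nabla u_a|\,d\mu$. The first term of $F$ is nonnegative. The constant choice $u_a=\log w_a$ gives $F^*:=\inf F\le H$. Hence any minimizing sequence $u^k$ satisfies
$$\limsup_k G(u^k)\le H/\Delta.\tag{5}$$

Put $\psi^k=\mathrm{softmax}(u^k)$. Convexity of $G$ gives
$$F^*\le F\Big(\frac{u^k+u^l}2\Big)\le\frac{F(u^k)+F(u^l)}2+\int\log\sum_a\sqrt{\psi_a^k\psi^l_a}\;d\mu .$$
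Since $\log x\le x-1$, the last integrand is at most $-\frac12\sum_a(\sqrt{\psi^k_a}-\sqrt{\psi^l_a})^2$. So $\sqrt{\psi^k}$ is Cauchy in $L^2(\mu)$, and $\psi^k$ converges in $L^1(\mu)$ to a simplex-valued function $\psi$.

We have $\nabla\psi_a^k=\psi^k_a(\nabla u^k_a-\sum_b\psi^k_b\nabla u^k_b)$, and thus $\sum_a|\nabla\psi^k_a|\le2\max_a|\nabla u^k_a|$. Integrating along a $\Lambda$-Lipschitz process $V$ with all marginals equal to $\mu$ gives
$$\mathbb E\,\tfrac12\|\psi^k(V_0)-\psi^k(V_1)\|_1\le\Lambda G(u^k).$$
Let $k\to\infty$ and use (5). This proves the inequality in claim 1.

**Step 2: optimality supplies flows.** The Hessian form of $\log\sum e^{u_a}$ in a direction $\varphi$ is a variance, so it is at most $\max_a\varphi_a^2$. For $\varphi\in C_b^1(\mathbb R^d;\mathbb R^K)$ and $s>0$, it follows that
$$F^*\le F(u^k+s\varphi)\le F(u^k)+s\int\langle\psi^k-f,\varphi\rangle\,d\mu+\frac{s^2}2\|\varphi\|_\infty^2+s\Delta G(\varphi).$$
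Let $k\to\infty$, divide by $s$, and let $s\to0$. Applying the result to $\pm\varphi$ gives
$$\Big|\int\langle f-\psi,\varphi\rangle\,d\mu\Big|\le\Delta G(\varphi).\tag{6}$$
Constant test functions show that $\int\psi_a\,d\mu=w_a$. Hence $\gamma_a=\psi_a\mu/w_a$ defines a decomposition.

By (6), the integral is a well-defined linear functional of $\nabla\varphi$. Its norm is at most $\Delta$ in $L^1(\mu;(\mathbb R^d)^K)$, where $(\mathbb R^d)^K$ carries the norm $\max_a|\cdot|$. The Hahn–Banach theorem gives Borel fields $j_a$ with
$$\sum_a|j_a|\le\Delta,\qquad\int(f_a-\psi_a)\varphi\,d\mu=\int j_a\cdot\nabla\varphi\,d\mu\quad\text{for }\varphi\in C^1_b(\mathbb R^d).\tag{7}$$

**Step 3: a process with exact marginals.** Choose a simplex-valued function $g$ with $g_a\ge|j_a|/\Delta$, for instance $g_a=|j_a|/\Delta+(1-\sum_b|j_b|/\Delta)/K$. For $s\in[0,1]$, put
$$r_{a,s}=(1-\beta)\big((1-s)\psi_a+sf_a\big)+\beta g_a,\qquad b_{a,s}=\frac{(1-\beta)j_a}{r_{a,s}} .$$
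Where $r_{a,s}=0$ we have $j_a=0$, and we set $b_{a,s}=0$. Then $|b_{a,s}|\le\Delta/\beta$ and $\sum_ar_{a,s}=1$. By (7), the measures $r_{a,s}\mu$ satisfy (4) with the field $b_a$.

Apply the superposition principle to each $a$ and add the resulting measures, retaining the index. We obtain a label $Z$ and a $(\Delta/\beta)$-Lipschitz process $V$ with $V_s\sim\mu$ for all $s$. The law of $(V_0,Z)$ is within $\beta$ of $(w_a\gamma_a)_a$, and the law of $(Z,V_1)$ is within $\beta$ of $(w_a\nu_a)_a$.

Both targets have label marginal $w$. Lemma A.1 therefore gives a law $Q$ of $(V_0,Z,V_1)$ with exactly these pair laws. Under $Q$, the pair $(V_0,V_1)$ is within $2\beta$ of $\mathcal C_{\Delta/\beta}(\mu)$.

**Step 4: arbitrary couplings within classes.** Take $\sum_aw_a\pi_a\in\mathrm{Cat}(\gamma)$. Draw $Z\sim w$ and $(Y,Y')\sim\pi_Z$. Given these, independently draw
$$V\sim Q(V_1\in\cdot\mid V_0=Y,Z),\qquad V'\sim Q(V_1\in\cdot\mid V_0=Y',Z),\qquad W\sim\nu_Z .$$
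Consider the sequence $Y,V,W,V',Y'$. Its two outer pairs are within $2\beta$ of $\mathcal C_{\Delta/\beta}(\mu)$. Its two inner pairs have law $\sum_aw_a\,\nu_a\otimes\nu_a$, which is within $\eta$ of $\mathcal C_\ell(\mu)$ by mixability. Concatenation proves claim 2. ∎

### A.3 Proofs of Result 3.1 and Corollary 3.5

On window $i$, apply Lemma A.3 to $\mu_{t_{i-1}}$ with $\Delta=2\kappa LH/\varepsilon$. Keep the resulting $\gamma_a$, and replace $\gamma_a'$ by the image of $\gamma_a$ under $\Phi_{t_i}$. This defines $\gamma^i$, and $\psi'^{\,i}=\psi^i\circ\Phi_{t_i}^{-1}$.

*First inclusion.* Take a model in $\mathcal M_L$, and put $V_t=\Phi_t^{-1}(Y_t)$ on the window. Then $V_t\sim\mu_{t_{i-1}}$, and
$$|V_t-V_s|\le\kappa|Y_t-\Phi_t(V_s)|\le\kappa\big(|Y_t-Y_s|+|\Phi_s(V_s)-\Phi_t(V_s)|\big)\le2\kappa L|t-s| .$$
The endpoint law of $V$ thus lies in $\mathcal C_{2\kappa L/n}(\mu_{t_{i-1}})$. Claim 1 bounds the $i$-th term of (2) by $\varepsilon/n$. This proves (2), and Lemmas A.2 and A.1 give the first inclusion.

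*Second inclusion.* Take a law in $\mathrm{Cat}(\gamma^1,\dots,\gamma^n)$. Put $\beta=\varepsilon/(8n)$ and $\Lambda=2\Delta/\beta+2\ell$. By claim 2, the pair $(Y_{t_{i-1}},\Phi_{t_i}^{-1}(Y_{t_i}))$ is within $4\beta+2\eta\le\varepsilon/n$ of the endpoint law of a $\Lambda$-Lipschitz process $V$ with all marginals equal to $\mu_{t_{i-1}}$.

The process $t\mapsto\Phi_t(V_{n(t-t_{i-1})})$ has marginals $\mu_t$ and Lipschitz constant at most $L_0+\kappa n\Lambda=L'$. Lemma A.1 gives a joint law, within $\varepsilon$ of the original one, whose consecutive pairs are the endpoint laws of these processes. Joining the processes gives the required model. ∎

For Corollary 3.5, let $\alpha_a$ be the action chosen for class $a$. Since $0\le c\le1$, (2) gives
$$\mathbb E\sum_a\psi_a(Y_0)\,c(\alpha_a,Y_1)\le\mathbb E\sum_a\psi'_a(Y_1)\,c(\alpha_a,Y_1)+\varepsilon=\delta(c)+\varepsilon .$$
Under $\sum_aw_a\,\gamma_a\otimes\gamma'_a\in\mathrm{Cat}(\gamma)$, the two outcomes are independent given the class. Every predictor, randomized or not, then has risk at least $\delta(c)$. By (1), this coupling is within $\varepsilon$ of $\mathcal I_{L'}$. ∎

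### A.4 Proof of Corollary 3.2

*Reference flow.* Put $v(t,y)=\mathbb E[M_t'\mid M_t+\sigma\xi=y]$, defined by Bayes' formula. Then $|v|\le L_0$, and $(\mu_t)$ satisfies (4) with the field $v$. Differentiation gives
$$D_yv=\sigma^{-2}\,\mathrm{Cov}(M'_t,M_t\mid M_t+\sigma\xi=y),$$
whose operator norm is at most $L_0R/\sigma^2\le n$. By Grönwall's inequality, the flow of $v$ and its inverse are $e$-Lipschitz on each window. The superposition principle and uniqueness of integral curves show that this flow transports the marginals.

*Truncated rotation.* Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $\varrho=\sqrt{2d}+\sqrt{2\log(2/\eta)}$. By Gaussian concentration, the event $E=\{|\xi|^2+|\xi'|^2\le\varrho^2\}$ has probability at least $1-\eta/2$. Define
$$\xi_s=\cos(\pi s/2)\,\xi+\sin(\pi s/2)\,\xi'\ \text{ on }E,\qquad\xi_s=\xi\ \text{ off }E.\tag{8}$$
The event $E$ is invariant under these rotations of $(\xi,\xi')$, so every $\xi_s$ is exactly standard Gaussian. The curve $\sigma\xi_s$ has speed at most $\pi\sigma\varrho/2\le\ell$.

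*Mixability.* Partition the support of $M_{t_i}$ into at most $K$ Borel sets of diameter at most $\eta\sigma$. Let $S,S'$ be independent copies of $M_{t_i}$ conditioned on one set of positive probability, and let $\nu_a$ be the law of $S+\sigma\xi$. The endpoints of $S+\sigma\xi_s$ are within $\eta/2$ of $(S+\sigma\xi,S+\sigma\xi')$. This pair is within $\eta/2$ of the independent pair $(S+\sigma\xi,S'+\sigma\xi')$, because
$$\mathrm{TV}\big(N(m,\sigma^2I),N(m',\sigma^2I)\big)\le\frac{|m-m'|}{\sigma\sqrt{2\pi}} .$$
So each $\nu_a$ is $(\ell,\eta)$-mixable, and the weights have entropy at most $\log K$. ∎

### A.5 Proof of Result 3.3

Take a family of simple 4-regular expander graphs on $m\to\infty$ vertices. Orient each graph along an Euler tour, so that all in-degrees and out-degrees equal two. Applying edge expansion to level sets, one coordinate at a time, gives a constant $C_0$ such that
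$$\mathbb E\|A(v)-A(v')\|_1\le C_0\,\mathbb E\|A(\mathrm{tail}\,e)-A(\mathrm{head}\,e)\|_1\tag{9}$$
for every vector-valued function $A$ of the vertices. Here $v,v'$ are independent uniform vertices and $e$ is a uniform edge.

Place the vertices at the corners of a regular simplex with unit sides. Let $\mu_t=\mu$ be normalized length on the edges, and write $(e,u)$ for the point at position $u\in(0,1)$ along $e$. The uniform law on an edge is $(1,0)$-mixable: fold a circle of length two onto the edge, start uniformly, and move with an independent velocity uniform on $[-1,1]$. The assumptions therefore hold with $H=\log(2m)$.

Suppose that both inclusions hold. Let $S$ be a $\mu$-preserving bijection such that the law of $(Y,SY)$ is in $\mathcal I_1$. Some $\sum w_a\pi_a\in\mathrm{Cat}(\gamma)$ gives mass at most $\varepsilon_0$ to $\{y'\ne Sy\}$, so
$$\mathbb E\|\psi(Y)-\psi'(SY)\|_1=2\sum_aw_a\mathrm{TV}(S_\#\gamma_a,\gamma'_a)\le2\varepsilon_0.\tag{10}$$

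Choose permutations $s_0,s_1$ of the edges such that $s_0e$ and $s_1e$ are the two edges leaving the head of $e$. Motion at unit speed from $(e,u)$ to $(s_je,u)$ preserves $\mu$ at all times. So (10) applies to these two maps, as well as to the identity. It follows that $\mathbb E\|\psi(e,u)-\psi(s_je,u)\|_1\le4\varepsilon_0$.

Let $A_u(v)$ be the average of $\psi(\cdot,u)$ over the two edges leaving $v$. Then
$$\mathbb E\|\psi(e,u)-A_u(\mathrm{head}\,e)\|_1\le4\varepsilon_0,$$
$$\mathbb E\|\psi(e,u)-A_u(\mathrm{tail}\,e)\|_1=\tfrac12\mathbb E\|\psi(s_0e,u)-\psi(s_1e,u)\|_1\le4\varepsilon_0 .$$
For independent uniform $e,e',u$, inequalities (9) and (10) now give
$$\mathbb E\|\psi(e,u)-\psi'(e',u)\|_1\le(10+8C_0)\varepsilon_0 .$$
By Lemma A.2 and the second inclusion, the law of $((e,u),(e',u))$ is within $(6+4C_0)\varepsilon_0$ of $\mathcal I_{L'}$. Choose $\varepsilon_0$ so that this distance bound is $1/2$.

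The curves of any model stay on the graph, since they do so at all rational times. From a given edge, curves of length at most $L'$ can reach at most $32\cdot4^{L'}$ of the $2m$ edges. Thus $32\cdot4^{L'}\ge m$, which gives $L'\ge cH$ for large $m$. ∎

*Why one class variable cannot always suffice.* Take three equally likely deterministic Lipschitz curves. Let the first two meet only at $t=1/3$, the last two only at $t=2/3$, and the first and third never. The identity and the swaps $(12)$ and $(23)$ are realizable. If $\mathrm{Cat}(\gamma)$ contains these up to $\varepsilon$, the argument for (10) shows that all posteriors agree up to $O(\varepsilon)$. By Lemma A.2, the swap $(13)$ is then within $O(\varepsilon)$ of $\mathrm{Cat}(\gamma)$. Yet no continuous model takes the third curve to the first.

### A.6 Proof of Result 3.4

Rescale so that $\sigma=1$. For an integer $N$, put $\eta=\varepsilon/(n(N+1))$ and $H=d\log(1+4R/\eta)$. Since $H$ grows logarithmically in $N$, there is a polynomially bounded $N$ with $eL\sqrt{2dH/N}\le\varepsilon$.

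*The classes.* Fix a window, and let $S$ have the law of the signal at its left end. Let $S^0$ be a copy of $S$, and let $Z$ be its cell in the partition of Section A.4. Form a Markov chain by alternating two steps: put $V^k=S^k+\xi^k$ with fresh Gaussian noise, then draw $S^{k+1}$ from the law of $S$ given $S+\xi=V^k$.

The mutual information with $Z$ starts at no more than $H$ and cannot increase along the chain. Hence some $k<N$ satisfies $I(Z;S^k)-I(Z;V^k)\le H/N$. Let $f(S^k)$ and $\psi(V^k)$ be the posteriors of $Z$ given these two variables, and let $\gamma_a$ be the law of $V^k$ given $Z=a$.

The difference of informations equals $\mathbb E\,\mathrm{KL}(f(S^k)\,\|\,\psi(V^k))$. Also,
$$\nabla\psi_a(y)=\mathbb E\big[(f_a(S^k)-\psi_a(y))(S^k-y)\mid V^k=y\big].$$
The Cauchy–Schwarz and Pinsker inequalities give $\int\sum_a|\nabla\psi_a|\,d\mu_{t_{i-1}}\le\sqrt{2dH/N}$. As in Section A.3, each term of (2) is at most $(eL/n)\sqrt{2dH/N}\le\varepsilon/n$. This proves the first inclusion.

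*The models.* Pull back a within-class coupling by the flow, and denote it by $(Z,Y,Y')$. Draw $V^{k-1},\dots,V^0$ conditionally on $Z$ and $V^k=Y$, and do the same starting from $Y'$. Join the two chains through $W\sim\nu_Z$, drawn independently given $Z$.

The resulting sequence has $2k$ consecutive pairs with the law of $(S+\xi,S+\xi')$ and two with law $\sum_aw_a\,\nu_a\otimes\nu_a$. By Section A.4, these are within $\eta/2$ and $\eta$, respectively, of the endpoint law of $S+\xi_s$. Lemma A.1 replaces them all by this law at a total cost of at most $(N+1)\eta=\varepsilon/n$.

Replace the angle in (8) by a fixed smooth function from $0$ to $\pi/2$ that is constant near both ends. Join the at most $2N$ rotations, giving them equal durations. This yields a smooth process $V_t$ on the window, with all marginals equal to $\mu_{t_{i-1}}$ and $|V_t^{(j)}|\le C_j\ell(2Nn)^j$ for $j\ge1$. Put $Y_t=\Phi_t(V_t)$ and join the windows as in Section A.3. Near each junction, $Y$ is an integral curve of $v$, so it is $C^r$ there.

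*Derivative bounds.* We have $v=\mathbb E[M_t'e^q]/\mathbb E[e^q]$ with $q=y\cdot M_t-|M_t|^2/2$. Each derivative of $v$, of order at most $r-1$ in $t$ and $r$ in $y$, is a polynomial in posterior expectations of products of $M'$, its derivatives, and derivatives of $q$. It is therefore bounded by a polynomial in $R$ and $|y|$. Derivatives in $y$ alone are bounded by polynomials in $R$.

The variational equations of the flow have Grönwall factor at most $e$ on a window. By induction, the spatial derivatives of $\Phi$ up to order $r$ are bounded by polynomials in $R$. The equation $\partial_t\Phi=v(t,\Phi)$ then bounds the mixed derivatives of total order at most $r$ by polynomials in $R$ and $|\Phi|$.

By the chain rule, $|Y^{(j)}_t|$ is bounded for $j\le r$ by a polynomial in $R,\ell,Nn$ and $|Y_t|$. Since $Y_t$ has the law of $M_t+\xi$, its moments are polynomially bounded in $R$ and $d$. ∎

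### A.7 Proof of Result 3.6

Along an $L$-Lipschitz curve, $|\frac d{dt}\varphi(t,Y_t)|\le(|\partial_t\varphi|+L|\nabla\varphi|)(t,Y_t)$. Integration and the triangle inequality give the upper bound.

For the lower bound, write $\bar\mu=\mu_t\,dt$ and $\varphi_t=\varphi(t,\cdot)$. Equip
$$L^1(\mu_0)\times L^1(\mu_1)\times L^1(\bar\mu)\times L^1(\bar\mu;\mathbb R^d)$$
with the sum norm. Then $C_L(g,h)$ is the distance from $(g,h,0,0)$ to the subspace of tuples $(\varphi_0,\varphi_1,\partial_t\varphi,L\nabla\varphi)$. By the Hahn–Banach theorem, there are functions $k_0,k_1,m$ and a field $j$, all bounded in norm by $1$, such that
$$\int k_1h\,d\mu_1-\int k_0g\,d\mu_0=C_L(g,h),$$
$$\int k_1\varphi_1\,d\mu_1-\int k_0\varphi_0\,d\mu_0=\int(m\,\partial_t\varphi+Lj\cdot\nabla\varphi)\,d\bar\mu\quad\text{for all }\varphi.\tag{11}$$

A model in $\mathcal M_{L_0}$ supplies a field $v(t,y)=\mathbb E[Y_t'\mid Y_t=y]$, with $|v|\le L_0$, for which $(\mu_t)$ satisfies (4). Put $\theta=(L-L_0)/(2L)$, and add $\pm\theta$ times (11) to that equation. We obtain (4) with
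$$\rho^{\rm in}=(1\pm\theta k_0)\mu_0,\quad\rho^{\rm out}=(1\pm\theta k_1)\mu_1,\quad\rho_t=(1\pm\theta m)\mu_t,\quad b=\frac{v\pm\theta Lj}{1\pm\theta m}.$$
Here $|b|\le(L_0+\theta L)/(1-\theta)=L$. Let $P^\pm$ be the two measures on curves given by the superposition principle. Their average $P$ has marginals $\mu_t$, so $P\in\mathcal M_L$. Finally,
$$\mathbb E_P|h(Y_1)-g(Y_0)|\ \ge\ \frac12\int\big(h(Y_1)-g(Y_0)\big)\,d(P^+-P^-)=\theta\,C_L(g,h).\qquad∎$$

### A.8 Proof of Proposition 5.1

Let $p_a$ be the density of $N(m_a(t),\sigma^2I)$, and put $p=\sum_aw_ap_a$ and $\psi_a=w_ap_a/p$. For $a\ne b$, write $\bar m=(m_a+m_b)/2$, $D_{ab}=|m_a-m_b|$ and
$$\lambda_{ab}=\log(p_a/p_b)=\sigma^{-2}(m_a-m_b)\cdot(y-\bar m).$$
Along an $L$-Lipschitz curve,
$$\sum_a|\dot\psi_a|\le\sum_{a\ne b}\psi_a\psi_b|\dot\lambda_{ab}|,\qquad|\dot\lambda_{ab}|\le\frac{|(m_a'-m_b')\cdot(y-\bar m)|+2LD_{ab}}{\sigma^2}.$$

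We have $\psi_a\psi_b\,p\le\frac12\sqrt{w_aw_bp_ap_b}$. Moreover, $\sqrt{p_ap_b}$ is $e^{-D_{ab}^2/(8\sigma^2)}$ times the density of $N(\bar m,\sigma^2I)$. Since $2L_0\sigma\le LD_{ab}$, it follows that
$$\mathbb E\,\psi_a\psi_b|\dot\lambda_{ab}|\le\frac32\sqrt{w_aw_b}\,\frac{LD_{ab}}{\sigma^2}\,e^{-D_{ab}^2/(8\sigma^2)} .$$
The right side decreases in $D_{ab}$ for $D_{ab}\ge2\sigma$, and $\sum_{a,b}\sqrt{w_aw_b}\le K$. Integrating over $t$ and applying Lemma A.2 gives the first inclusion.

For the second inclusion, fix a class and subtract its means from the two outcomes. Insert an independent $N(0,\sigma^2I)$ vector between the two residuals. By (8), each of the two resulting pairs is within $\eta/2$ of $\mathcal C_\ell(N(0,\sigma^2I))$. Concatenate, add $m_a(t)$, and mix over the classes. This gives a model in $\mathcal M_{L_0+2\ell}$ whose endpoint law is within $\eta$ of the given coupling. ∎
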